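\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\mat}[4]{\left[\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right]}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Assignment games whose nucleolus and tau-value coincide in every subgame}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solymosi proved that the nucleolus equals the tau-value in an assignment game with a population monotonic allocation scheme, and hence in each of its subgames. We determine all assignment games in which the two solutions coincide in every subgame. They are described by explicit conditions on the $2\times2$, $2\times3$ and $3\times2$ submatrices of the surplus matrix. Thus it suffices to inspect the subgames with at most five players, and this bound is sharp. We also prove that all subgames of an assignment game have centrally symmetric cores if and only if the game is a nonnegative combination of glove games. These are exactly the assignment games in which the coincidence in all subgames survives every uniform subsidy on trades.
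\end{abstract}

\section{Introduction}

The assignment game of \cite{SS72} models a market in which each seller owns, and each buyer wants, one indivisible good. Its core is never empty, and two rules for selecting a core allocation are standard. The fair division point of \cite{Thompson81} is the average of the best core allocation for the sellers and the best one for the buyers; \cite{NR02} identified it with the tau-value. The nucleolus \citep{Schmeidler69} is defined by a lexicographic optimization, which \cite{SR94} showed how to carry out efficiently in these games. The two rules can disagree already with two sellers and two buyers.

\cite{Solymosi22} characterized the assignment games that have a population monotonic allocation scheme (PMAS) in the sense of \cite{Sprumont90}, and found that in these games the two rules agree. Subgames inherit a PMAS, so the rules agree whichever traders come to the market. We call an assignment game with this last property \emph{totally coincident}. The question of this paper is which assignment games are totally coincident.

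We give a complete answer in terms of the surplus matrix (Theorem~\ref{thm:main}). Every $2\times2$ submatrix must be of one of three types, and one further inequality must hold in certain $2\times3$ and $3\times2$ submatrices. Consequently, if the nucleolus and the tau-value differ in an assignment game of any size, then they differ in a subgame with at most five players. Four players, who suffice to witness the absence of a PMAS, are not enough here. The proof also shows how to compute the common solution of a totally coincident game in one pass through a greedy matching.

One reason for the two solutions to agree is that the core has a center of symmetry. We show that all subgames have such a core exactly when the game is a nonnegative combination of glove games (Theorem~\ref{thm:glove}). The games with a PMAS are the combinations that use only glove games with a veto player. Symmetry is not the only reason, however. A market for a good that loses a fixed fraction of its value in each period has subgames with asymmetric cores, yet it is totally coincident precisely when that fraction is at least one half (Example~\ref{ex:perish}).

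Besides \cite{Solymosi22}, the closest work is that of \cite{MRY19} on assortative markets, whose matrices are monotone and supermodular. They describe the extreme points of the core and show that the nucleolus is the fair division point. Both papers give sufficient conditions for the coincidence. Their two classes lie strictly inside the class of Theorem~\ref{thm:glove}, which lies strictly inside the class of Theorem~\ref{thm:main}. \cite{MRY13} give formulas for the nucleolus when one side has two players. The necessity of our conditions could be extracted from these, but we include short direct proofs; our main task is sufficiency in markets of arbitrary size. Sums of assignment games and of their cores were studied by \cite{MN11}, and \cite{Solymosi22} uses a decomposition into two veto games that our Section~\ref{sec:glove} extends.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:assign} expresses both solutions through one directed graph and treats the small markets. Section~\ref{sec:main} contains the characterization, Section~\ref{sec:glove} deals with symmetric cores, and Section~\ref{sec:concl} offers closing remarks.

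\section{Preliminaries}\label{sec:prelim}

A \emph{game} $(N,w)$ consists of a finite player set and a function $w:2^N\to\mathbb R$ with $w(\emptyset)=0$. Its \emph{subgame} on a nonempty $S\subseteq N$ is denoted by $(S,w)$. For $x\in\mathbb R^N$ we write $x(S)=\sum_{i\in S}x_i$ and call $x(S)-w(S)$ the \emph{satisfaction} of $S$. The \emph{core} $\mathbf C(N,w)$ consists of the vectors with $x(N)=w(N)$ at which no satisfaction is negative. It is \emph{centrally symmetric}, with center $x$, if it is invariant under $y\mapsto 2x-y$. We write $t^+=\max\{t,0\}$.

Suppose the core is nonempty. The \emph{nucleolus} $\eta$ is the core allocation whose nondecreasingly ordered list of satisfactions is lexicographically largest. The \emph{tau-value} $\tau$ \citep{Tijs81} is the point with $\tau(N)=w(N)$ on the segment between the vectors $M$ and $m$ given by
\[
M_i=w(N)-w(N\setminus\{i\}),\qquad m_i=\max_{S\ni i}\big(w(S)-M(S\setminus\{i\})\big).
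\]
We use the following form of the criterion of \cite{Kohlberg71}; see \citet[Section 5.2]{PS07}.

\begin{lemma}\label{lem:kohlberg}
A core allocation $x$ is the nucleolus if and only if the following holds for all $t\ge0$ and all $y\in\mathbb R^N$ with $y(N)=0$: if $y(S)\ge0$ for every $S$ whose satisfaction at $x$ is at most $t$, then $y(S)=0$ for every such $S$.
\end{lemma}

A \emph{PMAS} assigns to each nonempty coalition $S$ a vector $x^S\in\mathbb R^S$ with $x^S(S)=w(S)$, in such a way that $x^S_i\le x^T_i$ whenever $i\in S\subseteq T$.

\section{Assignment games}\label{sec:assign}

Let $A=[a_{ij}]$ be a nonnegative matrix with row set $I$ and column set $J$. The \emph{assignment game} $w_A$ has the disjoint union $N=I\cup J$ as its player set, and $w_A(S)$ is the largest total value of a matching between $S\cap I$ and $S\cap J$. Subgames correspond to submatrices. The rows and the columns of a submatrix may always be listed in any order.

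Call $(u,v)\in\mathbb R^I_+\times\mathbb R^J_+$ a \emph{cover} of $A$ if $u_i+v_j\ge a_{ij}$ for all $i,j$. The total of any cover is at least $w_A(N)$. We rely on two known facts.
\begin{itemize}
\item The core is the nonempty set of covers with total $w_A(N)$. It has a row-optimal point, which maximizes every $u_i$ and minimizes every $v_j$, and an analogous column-optimal point \citep{SS72}.
\item The tau-value is the average of these two points \citep{NR02}.
\end{itemize}

\begin{definition}
An assignment game is \emph{totally coincident} if $\eta=\tau$ in each of its subgames, the game itself included.
\end{definition}

A zero row or column is a null player. Adding one leaves the core, the nucleolus and the tau-value unchanged, apart from a new zero coordinate. We may therefore bring $A$ to a \emph{normal form}: rows and columns are both labelled $0,1,\dots,n$, row $0$ and column $0$ are zero, and the main diagonal is an optimal matching. We regard row $k$ and column $k$ together as \emph{node} $k$ of a complete directed graph. Given $x=(u,v)$ with $u_0=v_0=0$ and $u_k+v_k=a_{kk}$ for all $k$, let the arc $(i,j)$ have length
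\[
f_{ij}=u_i+v_j-a_{ij}.
\]
Since $f_{i0}=u_i$ and $f_{0j}=v_j$, the vector $x$ is in the core if and only if all lengths are nonnegative. In that case $\dist(i,j)$ denotes the length of a shortest directed path from $i$ to $j$. A \emph{return path} of the arc $(i,j)$ is a directed path from $j$ to $i$ in which each arc has length at most $f_{ij}$.

The next lemma restates known descriptions of the two solutions. In particular, the idea of its second part underlies the algorithm of \cite{SR94}; see also \cite{LNR15}.

\begin{lemma}\label{lem:graph}
Let $A$ be in normal form and let $x$ be a core allocation.
\begin{enumerate}
\item $x=\tau$ if and only if $\dist(0,k)=\dist(k,0)$ for all $k$.
\item $x=\eta$ if and only if every arc has a return path.
\item If the core is centrally symmetric with center $x$, then $\dist(i,j)=\dist(j,i)$ for all $i,j$, and $x=\eta=\tau$.
\end{enumerate}
\end{lemma}

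\begin{proof}
The core consists of the vectors $(u+z,v-z)$ with $z_0=0$ and $z_j-z_i\le f_{ij}$ for all $i,j$. On this set the maximum of $z_j-z_i$ is $\dist(i,j)$, attained at $z_k=\dist(i,k)-\dist(i,0)$. Hence $z_k$ ranges over $[-\dist(k,0),\dist(0,k)]$, which proves Claim 1.

For Claim 2 we apply Lemma~\ref{lem:kohlberg}. An optimal matching splits any coalition into singletons and row--column pairs whose nonnegative satisfactions add up to that of the coalition. So only singletons and such pairs need to be considered. The diagonal pairs $1,\dots,n$ and the two players labelled $0$ partition $N$ into coalitions of zero satisfaction. Thus any $y$ satisfying the premise of the criterion has the form $(z,-z)$ with $z_0=0$. Let $D_t$ be the graph of the arcs of length at most $t$. The criterion now says that if $z_i\ge z_j$ on all arcs $(i,j)$ of $D_t$, then equality holds on all of them. This is true if every arc of $D_t$ lies on a directed cycle of $D_t$. If some arc $(i,j)$ does not, it fails for the indicator vector of the nodes from which $i$ is reachable in $D_t$, shifted so that $z_0=0$.

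In Claim 3 the set of feasible $z$ is invariant under $z\mapsto-z$, so $\dist$ is symmetric. A shortest path from $j$ to $i$ then has total length at most $f_{ij}$, and is a return path. Claims 1 and 2 apply.
\end{proof}

By Claim 2, at the nucleolus every node $k$ satisfies
\begin{equation}\label{eq:balance}
\min_{j\ne k}f_{kj}=\min_{i\ne k}f_{ik}.
\end{equation}

\subsection{Assignment games with two players on each side}

\begin{definition}
A nonnegative $2\times2$ matrix is of one of the following types if its rows and columns can be ordered as $\mat abcd$ so that the stated condition holds:
\begin{itemize}
\item \emph{assortative}: $\min\{b,c\}\ge d$ and $a+d\ge b+c$;
\item \emph{evenly separated}: $b=c<\min\{a,d\}$;
\item \emph{widely separated}: $2\max\{b,c\}\le\min\{a,d\}$ and $\min\{a,d\}>0$.
\end{itemize}
\end{definition}

The types are invariant under transposition. A matrix with a zero row or column is assortative. So is a matrix whose two diagonals have equal sums, as we see by putting a smallest entry in the lower right corner. By permuting and transposing, any matrix can be arranged so that $a+d\ge b+c$, $a\ge d$ and $b\ge c$. If it is neither assortative nor evenly separated, we then have
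\begin{equation}\label{eq:arranged}
a\ge d>c,\qquad b>c,\qquad a+d>b+c.
\end{equation}

\begin{proposition}\label{prop:22}
If $\eta=\tau$ in the game of a $2\times2$ matrix, then the matrix is assortative, evenly separated or widely separated.
\end{proposition}

\begin{proof}
We may assume \eqref{eq:arranged}. In terms of the row payoffs the core is
\[
0\le u_1\le a,\qquad 0\le u_2\le d,\qquad b-d\le u_1-u_2\le a-c.
\]
Its row-optimal point is $(a,\,d-(b-a)^+)$ and its column-optimal point is $((b-d)^+,\,0)$. We test \eqref{eq:balance} at node $1$ for their average.

Suppose $b>d$. Then $f_{12}=(a-b)^+/2$ and $f_{01}=(a+d-b)/2$, while $f_{12}+f_{21}=a+d-b-c$. By \eqref{eq:arranged} we have $(a-b)^+<a+d-b-c$. Hence $f_{12}$ is smaller than both $f_{01}$ and $f_{21}$, contrary to \eqref{eq:balance}.

Therefore $b\le d$, and $\tau=(a/2,d/2;\,a/2,d/2)$. Now $f_{10}=f_{01}=a/2$ and $f_{12}=(a+d)/2-b<f_{21}$. So \eqref{eq:balance} forces $f_{12}\ge a/2$, that is, $2b\le d$. The matrix is widely separated.
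\end{proof}

We say that $\mat abcd$ \emph{crosses} if $a>c$ and $d>b$, or if $a>b$ and $d>c$. The three types will be used mostly through the following consequences.

\begin{lemma}\label{lem:types}
Let $\mat abcd$ be of one of the three types, with its rows and columns in any order.
\begin{enumerate}
\item If $a$ is a largest entry, then $a+d\ge b+c$. If in addition $\max\{b,c\}\ge d$, then $\min\{b,c\}\ge d$.
\item If the matrix crosses, then it is not assortative, $\max\{b,c\}<\min\{a,d\}$, and either $b=c$ or $2\max\{b,c\}\le\min\{a,d\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a separated matrix of either kind, both entries of one diagonal exceed both entries of the other. Under either hypothesis the larger diagonal is $(a,d)$, and the stated inequalities follow.

Let $\mat\alpha\beta\gamma\delta$ be an assortative matrix in its defining order. Then $\alpha\ge\beta\ge\delta$ and $\alpha\ge\gamma\ge\delta$. One row dominates the other, and so does one column, so the matrix crosses in no order. If $\beta=\alpha$ then $\gamma=\delta$, and if $\gamma=\alpha$ then $\beta=\delta$. Thus every largest entry lies on a diagonal of maximum sum and is opposite to a smallest entry.
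\end{proof}

\subsection{Assignment games with two row and three column players}

A fifth player brings one more restriction. Suppose that two columns are worth more with the first row and a third column is worth more with the second row. Then the difference between the first two columns must be at least twice as large in the first row as in the second.

\begin{proposition}\label{prop:23}
Let the game of
\begin{equation}\label{eq:23}
\begin{bmatrix}a&a'&b\\ c&c'&d\end{bmatrix},\qquad a\ge a',\quad a>c,\quad a'>c',\quad d>b,
\end{equation}
be totally coincident. Then $a-a'\ge2(c-c')$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:22}, Lemma~\ref{lem:types} applies to all $2\times2$ submatrices. Each of the first two columns crosses with the third, so $b<a'$ and $c,c'<d$. In the first two columns $a$ is a largest entry, so $a+c'\ge a'+c$.

The entries $a$ and $d$ are row maxima and form an optimal matching, which leaves the middle column unmatched. The constraint of the entry $b$ is redundant, and the core is
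\[
a'\le u_1\le a,\qquad c'\le u_2\le d,\qquad u_1-u_2\le a-c.
\]
It contains $(a,d)$ and $(a',c')$, so at the tau-value $u_1=(a+a')/2$ and $u_2=(d+c')/2$.

Let nodes $1$ and $2$ of a normal form be the pairs with values $a$ and $d$. The third column receives $(d-c')/2$. Every arc entering node $2$ is at least this long, since $u_1>b$ and the added rows are zero. By \eqref{eq:balance},
\[
\frac{d-c'}2\le f_{21}=\frac{d+c'}2+\frac{a-a'}2-c,
\]
which is the required inequality.
\end{proof}

\section{The main structural result}\label{sec:main}

We now show that larger markets bring no further restrictions.

\begin{theorem}\label{thm:main}
For a nonnegative matrix $A$, each of the following statements implies the other two.
\begin{enumerate}
\item The game $w_A$ is totally coincident.
\item The nucleolus equals the tau-value in every subgame of $w_A$ with at most five players.
\item The matrix has these two properties:
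\begin{itemize}
\item[\textup{(P1)}] every $2\times2$ submatrix is assortative, evenly separated or widely separated;
\item[\textup{(P2)}] every submatrix of $A$ or of its transpose that has the form \eqref{eq:23} satisfies $a-a'\ge2(c-c')$.
\end{itemize}
\end{enumerate}
Statement 3 can be checked with $O(|N|^5)$ arithmetic operations and comparisons. When it holds, the nucleolus is given by the recursion \eqref{eq:rec} below and can be computed with $O(|N|^2\log|N|)$ such operations.
\end{theorem}

\begin{proof}
The implication $1\Rightarrow2$ is trivial, and $2\Rightarrow3$ follows from Propositions~\ref{prop:22} and~\ref{prop:23}. Submatrices inherit (P1) and (P2), so for $3\Rightarrow1$ it suffices to prove $\eta=\tau$ in $w_A$ itself.

\medskip\noindent\emph{The allocation.}
Adding zero rows and columns preserves (P1) and (P2), because a matrix of the form \eqref{eq:23} has neither. So let $A$ be square, with a zero row and a zero column that we label $0$. Label the others greedily: for $k=n,n-1,\dots,1$, give the label $k$ to the row and the column of a largest entry of the still unlabelled submatrix. (The link between such greedy matchings and $2\times2$ inequalities goes back to \citealp{Hoffman63}.) Writing $d_k=a_{kk}$, we have
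\begin{equation}\label{eq:greedy}
0=d_0\le d_1\le\dots\le d_n,\qquad a_{ij}\le\max\{d_i,d_j\}.
\end{equation}
For $i\ge1$ put
\[
U(i)=\{k<i:\ a_{ik}\ge d_k\text{ and }a_{ki}\ge d_k\}.
\]
This set contains $0$. By Lemma~\ref{lem:types}.1,
\begin{equation}\label{eq:out}
k<i,\ k\notin U(i)\quad\Longrightarrow\quad \max\{a_{ik},a_{ki}\}<d_k.
\end{equation}
Set $u_0=v_0=0$, and for $i=1,\dots,n$ define
\begin{equation}\label{eq:rec}
\begin{gathered}
\alpha_i=\max_{k\in U(i)}(a_{ik}-v_k),\qquad
\beta_i=\max_{k\in U(i)}(a_{ki}-u_k),\\
\sigma_i=\frac{d_i-\alpha_i-\beta_i}2,\qquad
u_i=\alpha_i+\sigma_i,\qquad v_i=\beta_i+\sigma_i.
\end{gathered}
\end{equation}
Thus each pair splits equally what remains above its outside options, as in \cite{Rochford84}, but only the options in $U(i)$ count. Note that $u_i+v_i=d_i$ and
\[
\sigma_i=\min_{k\in U(i)}f_{ik}=\min_{k\in U(i)}f_{ki}.
\]

For any nodes $i,j,k$ we have $f_{ij}-f_{ik}-f_{kj}=a_{ik}+a_{kj}-a_{ij}-d_k$. This vanishes if $k\in\{i,j\}$. Otherwise we can apply Lemma~\ref{lem:types}.1 to rows $i,k$ and columns $j,k$. In all cases,
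\begin{equation}\label{eq:bypass}
\max\{a_{ik},a_{kj}\}\ge\max\{a_{ij},d_k\}\quad\Longrightarrow\quad f_{ij}\ge f_{ik}+f_{kj}.
\end{equation}

We shall define heights $h_0=0,h_1,\dots,h_n$. Call an arc $(i,j)$ \emph{good} if $f_{ij}\ge|h_i-h_j|$ and it has a return path. Loops are good. Good arcs have nonnegative length, and by joining return paths we obtain
\begin{equation}\label{eq:compose}
(i,k),(k,j)\text{ good and }f_{ij}\ge f_{ik}+f_{kj}\quad\Longrightarrow\quad(i,j)\text{ good}.
\end{equation}
We prove by induction on $m$ that all arcs among the nodes $0,\dots,m$ are good. Let $m\ge1$, and suppose that the two steps below have been carried out for all smaller indices.

\medskip\noindent\emph{Step 1: the parents of node $m$.}
Call $p\in U(m)$ a \emph{column parent} of $m$ if it maximizes $a_{mp}$ over $U(m)$. Call $q\in U(m)$ a \emph{row parent} if it maximizes $a_{qm}$ over $U(m)$. We claim that for any such $p$ and $q$,
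\begin{equation}\label{eq:parents}
\begin{gathered}
f_{pq}=f_{qp}=0,\qquad f_{mp}=f_{qm}=\sigma_m,\\
2\sigma_m=d_m+a_{qp}-a_{mp}-a_{qm}\ge0.
\end{gathered}
\end{equation}

For $k\in U(m)$, \eqref{eq:bypass} gives $f_{mk}\ge f_{mp}+f_{pk}$, and $f_{pk}\ge0$ by induction. Hence $f_{mp}=\sigma_m$ for every column parent $p$, and the arcs between column parents have length zero. In the same way $f_{qm}=\sigma_m$, and the arcs between row parents have length zero.

This gives $f_{pq}=f_{qp}=0$ if $q$ is also a column parent or $p$ is also a row parent. Otherwise $a_{mp}>a_{mq}\ge d_q$ and $a_{qm}>a_{pm}\ge d_p$. By Lemma~\ref{lem:types}.2, neither of the submatrices
\[
\begin{bmatrix}a_{mp}&a_{mq}\\ a_{qp}&d_q\end{bmatrix},\qquad
\begin{bmatrix}a_{qm}&a_{qp}\\ a_{pm}&d_p\end{bmatrix}
\]
can cross, so $a_{qp}\ge\max\{d_p,d_q\}$. Then \eqref{eq:bypass} gives $0=f_{qq}\ge f_{qp}+f_{pq}$, and again both lengths are zero.

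Finally, $2\sigma_m=f_{mp}+f_{qm}-f_{qp}=d_m+a_{qp}-a_{mp}-a_{qm}$. This is nonnegative by \eqref{eq:greedy} and Lemma~\ref{lem:types}.1, which proves \eqref{eq:parents}.

All parents of $m$ have the same height, since they are joined by good arcs of length zero. Define $h_m=h_p+\sigma_m$. The arcs $(m,p)$ and $(q,m)$ are then good, as the cycle $m\to p\to q\to m$ has arc lengths $\sigma_m,0,\sigma_m$.

\medskip\noindent\emph{Step 2: the other arcs.}
We show that each arc $(i,j)$ with $i\ne j$ and $i,j\le m$ is good, by induction on $i+j$.

Suppose $i\ge1$ and $a_{ij}\le a_{ip}$ for a column parent $p$ of $i$. Then $f_{ij}\ge f_{ip}+f_{pj}$ by \eqref{eq:bypass}. The arc $(i,p)$ is good by Step 1 and $(p,j)$ is good by induction, so \eqref{eq:compose} applies. The same argument works if $j\ge1$ and $a_{ij}\le a_{qj}$ for a row parent $q$ of $j$. These two cases include all arcs at node $0$. We may thus assume that $i,j\ge1$ and
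\begin{equation}\label{eq:large}
a_{ij}>a_{ik}\ \text{ for all }k\in U(i),\qquad a_{ij}>a_{kj}\ \text{ for all }k\in U(j).
\end{equation}
In particular $j\notin U(i)$ and $i\notin U(j)$, so by \eqref{eq:out},
\begin{equation}\label{eq:sep}
\max\{a_{ij},a_{ji}\}<\min\{d_i,d_j\}.
\end{equation}

\emph{Claim: $i$ and $j$ have a common column parent $p$ and a common row parent $q$, and}
\begin{equation}\label{eq:chain}
a_{qp}\le a_{ip}\le a_{jp},\qquad a_{qp}\le a_{qj}\le a_{qi}.
\end{equation}

First let $k\in U(j)$. Then $d_k\le a_{kj}<a_{ij}<d_i$, so $k<i$. If $a_{ik}<d_k$, then $\mat{a_{ij}}{a_{ik}}{a_{kj}}{d_k}$ crosses, and Lemma~\ref{lem:types}.2 gives the contradiction $a_{kj}<d_k$. Hence $a_{ik}\ge d_k$, and $k\in U(i)$ by \eqref{eq:out}. The transposed argument gives the reverse inclusion, so $U(i)=U(j)=:U$.

Next, $a_{ik}\le a_{jk}$ for all $k\in U$. Otherwise $\mat{a_{ik}}{a_{ij}}{a_{jk}}{d_j}$ crosses, which yields $a_{ij}<a_{ik}$, contrary to \eqref{eq:large}. It follows that there are no $k,l\in U$ with $a_{ik}>a_{il}$ and $a_{jl}>a_{jk}$, since $\mat{a_{ik}}{a_{il}}{a_{jk}}{a_{jl}}$ would cross and yield $a_{jk}<a_{ik}$. A node $p\in U$ that maximizes $a_{ip}+a_{jp}$ therefore maximizes both terms, and is a common column parent. By transposition, $a_{kj}\le a_{ki}$ for all $k\in U$, and there is a common row parent $q$.

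Lastly, $d_p\le a_{ip}$ and $d_q\le a_{iq}\le a_{ip}$, so $a_{qp}\le a_{ip}$ by \eqref{eq:greedy}. Similarly $a_{qp}\le a_{qj}$. This proves the Claim.

\medskip
The Claim and \eqref{eq:parents} give $h_i-h_j=\sigma_i-\sigma_j$ and
\begin{equation}\label{eq:sibling}
f_{ij}=\sigma_i+\sigma_j-\gamma,\qquad\text{where }\ \gamma=a_{ij}+a_{qp}-a_{ip}-a_{qj}.
\end{equation}

\textbf{Case 1:} $2a_{ij}\le\min\{d_i,d_j\}$. We first check that
\[
d_j-a_{jp}\ge2(a_{ij}-a_{ip}),\qquad d_i-a_{qi}\ge2(a_{ij}-a_{qj}).
\]
The first inequality follows from the case assumption if $a_{jp}=a_{ip}$, and the second does if $a_{qi}=a_{qj}$. If $a_{jp}>a_{ip}$, respectively $a_{qi}>a_{qj}$, the inequality is (P2) for
\[
\begin{bmatrix}d_j&a_{jp}&a_{ji}\\ a_{ij}&a_{ip}&d_i\end{bmatrix},
\qquad\text{respectively}\qquad
\begin{bmatrix}d_i&a_{qi}&a_{ji}\\ a_{ij}&a_{qj}&d_j\end{bmatrix}.
\]
These are submatrices of $A$ and of its transpose, and they have the form \eqref{eq:23} by \eqref{eq:greedy} and \eqref{eq:sep}. Using \eqref{eq:parents} and \eqref{eq:chain} we now get
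\begin{align*}
2\sigma_j&=(d_j-a_{jp})-(a_{qj}-a_{qp})\ge2(a_{ij}-a_{ip})-2(a_{qj}-a_{qp})=2\gamma,\\
2\sigma_i&=(d_i-a_{qi})-(a_{ip}-a_{qp})\ge2(a_{ij}-a_{qj})-2(a_{ip}-a_{qp})=2\gamma.
\end{align*}
By \eqref{eq:sibling}, $f_{ij}\ge\max\{\sigma_i,\sigma_j\}\ge|h_i-h_j|$. The path $j\to p\to q\to i$ has arc lengths $\sigma_j,0,\sigma_i$, so it is a return path.

\textbf{Case 2:} $2a_{ij}>\min\{d_i,d_j\}$. By \eqref{eq:sep} and Lemma~\ref{lem:types}.2 we have $a_{ij}=a_{ji}$. Suppose $a_{jp}>a_{ip}$. Then $\mat{d_i}{a_{ip}}{a_{ji}}{a_{jp}}$ crosses, and its off-diagonal entries differ by \eqref{eq:large}. Hence $2a_{ji}\le\min\{d_i,a_{jp}\}\le\min\{d_i,d_j\}$, a contradiction. So $a_{jp}=a_{ip}$, and by transposition $a_{qi}=a_{qj}$. From \eqref{eq:parents} we obtain
\[
u_i-u_j=v_i-v_j=\sigma_i-\sigma_j=(d_i-d_j)/2.
\]
Therefore
\[
f_{ij}=f_{ji}=\frac{d_i+d_j}2-a_{ij}>\frac{|d_i-d_j|}2=|h_i-h_j|,
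\]
and the arc $(j,i)$ is a return path. This completes both inductions.

\medskip\noindent\emph{End of the proof.}
All lengths are nonnegative, so $(u,v)$ is a cover with total $\sum_kd_k$. Hence the diagonal is optimal, $A$ is in normal form, and $(u,v)$ is in the core. Every arc has a return path, so $(u,v)=\eta$ by Lemma~\ref{lem:graph}. Since $f_{ij}\ge|h_i-h_j|$, any path between $0$ and $k$, in either direction, has length at least $h_k$. Successive column parents give a path of length $h_k$ from $k$ to $0$, and successive row parents give one from $0$ to $k$. Thus $\dist(0,k)=\dist(k,0)$, and $(u,v)=\tau$.

There are $O(|N|^5)$ submatrices to test in statement 3. Once the entries are sorted, the labelling and the recursion take $O(|N|^2)$ operations.
\end{proof}

\begin{example}[Five players are needed]\label{ex:five}
Consider
\[
\begin{bmatrix}2&1&0\\1&0&2\end{bmatrix}.
\]
Columns $1,2$ form an assortative matrix, columns $1,3$ a widely separated one, and columns $2,3$ an evenly separated one. By Theorem~\ref{thm:main}, $\eta=\tau$ in every proper subgame. But (P2) fails. Indeed,
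\[
\tau=\left(\tfrac32,1;\ \tfrac12,0,1\right),\qquad
\eta=\left(\tfrac32,\tfrac54;\ \tfrac12,0,\tfrac34\right).
\]
\end{example}

\begin{example}[A perishable good]\label{ex:perish}
In each of $n\ge2$ periods one seller produces a unit and one buyer wants a unit. The good keeps a fraction $0<\rho<1$ of its value from one period to the next. Thus $a_{ij}=\rho^{\,j-i}$ for $j\ge i$, and $a_{ij}=0$ for $j<i$. We show that the game is totally coincident if and only if $\rho\le1/2$.

Necessity follows from (P1) for the submatrix $\mat1\rho01$. For sufficiency take rows $i<k$. On these rows the nonzero columns fall into two groups. Those with $i\le j<k$ vanish in row $k$, and those with $j\ge k$ satisfy $a_{ij}=\rho^{\,k-i}a_{kj}$. Two columns from the same group form an assortative matrix. A column $j$ from the first group and a column $l$ from the second give
\[
\begin{bmatrix}\rho^{\,j-i}&\rho^{\,l-i}\\0&\rho^{\,l-k}\end{bmatrix},
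\]
which is widely separated. In \eqref{eq:23} the first two columns must come from the same group, so $c-c'$ equals $0$ or $\rho^{\,k-i}(a-a')$, and the inequality in (P2) holds. The transpose of $A$ is $A$ with the order of the periods reversed, so it needs no separate check.
\end{example}

\section{Symmetric cores and glove games}\label{sec:glove}

For nonempty $P\subseteq I$ and $Q\subseteq J$, let $E_{PQ}$ be the matrix with ones on the rectangle $P\times Q$ and zeros elsewhere. It induces the \emph{glove game}
\[
g_{PQ}(S)=\min\{|S\cap P|,|S\cap Q|\}.
\]
In the core of its subgame on $S$, the players outside $P\cup Q$ get zero. If $|S\cap P|\ne|S\cap Q|$, the core is the single point that pays $1$ on the short side and $0$ on the long side. If the sizes are equal, it consists of the vectors paying $s$ on $S\cap P$ and $1-s$ on $S\cap Q$, for $0\le s\le1$. The matrix $A+tE_{IJ}$ describes the market $A$ with a subsidy of $t$ on every trade.

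\begin{theorem}\label{thm:glove}
For a nonnegative matrix $A$, each of the following statements implies the other three.
\begin{enumerate}
\item Every subgame of $w_A$ has a centrally symmetric core.
\item Every $2\times2$ submatrix of $A$ is assortative or evenly separated.
\item $w_A=\sum_{P,Q}\lambda_{PQ}\,g_{PQ}$ for some coefficients $\lambda_{PQ}\ge0$.
\item The game of $A+tE_{IJ}$ is totally coincident for every $t\ge0$.
\end{enumerate}
When they hold, the coefficients are unique, and every subgame satisfies
\begin{equation}\label{eq:minkowski}
\mathbf C(S,w_A)=\sum_{P,Q}\lambda_{PQ}\,\mathbf C(S,g_{PQ}).
\end{equation}
In that subgame the nucleolus and the tau-value both pay row player $i$ the amount
\[
\sum_{P\ni i,\ |S\cap P|<|S\cap Q|}\lambda_{PQ}\ +\ \frac12\sum_{P\ni i,\ |S\cap P|=|S\cap Q|}\lambda_{PQ},
\]
and the column players are paid analogously.
\end{theorem}

\begin{proof}
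$1\Rightarrow2$. Suppose a $2\times2$ submatrix is of neither type, and arrange it as in \eqref{eq:arranged}. By Lemma~\ref{lem:graph}.3 the center of its core is $\eta=\tau$. By the proof of Proposition~\ref{prop:22}, this point is $(a/2,d/2;\,a/2,d/2)$. Then $\dist(1,2)=(a+d)/2-b$ and $\dist(2,1)=(a+d)/2-c$. These differ, contrary to Lemma~\ref{lem:graph}.3.

\medskip
$2\Leftrightarrow4$. The two types in statement 2 are unaffected when all entries change by the same amount. Statement 2 implies (P1). It also implies (P2), since the two crossing submatrices of \eqref{eq:23} are then evenly separated, so that $c=b=c'$. Theorem~\ref{thm:main} now gives statement 4. Conversely, if $t$ exceeds all entries of $A$, then $A+tE_{IJ}$ has no widely separated submatrix, and (P1) for this matrix gives statement 2.

\medskip
$2\Rightarrow3$ and $2\Rightarrow1$. We construct a decomposition satisfying \eqref{eq:minkowski} by induction on the number of positive entries. The zero matrix is trivial, so let $A\ne0$. A $2\times2$ matrix with exactly one zero is not evenly separated. Hence
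\begin{equation}\label{eq:corner}
a_{ij},a_{ik},a_{rj}>0=a_{rk}\quad\Longrightarrow\quad a_{ij}\ge a_{ik}+a_{rj}.
\end{equation}
It follows that the supports of any two columns $j,k$ are nested or disjoint. Otherwise a row $i$ in both supports would satisfy $a_{ij}>a_{ik}>a_{ij}$.

Let $P$ be an inclusion-maximal column support, let $Q$ be the set of columns with support exactly $P$, and let $\varepsilon>0$ be the smallest entry on $P\times Q$. Then
\begin{equation}\label{eq:gap}
a_{ij}\ge a_{ik}+\varepsilon\qquad\text{for all }i\in P,\ j\in Q,\ k\notin Q.
\end{equation}
This is clear if $a_{ik}=0$. Otherwise the support of $k$ is a proper subset of $P$, and we apply \eqref{eq:corner} with a row $r\in P$ outside it.

The nonnegative matrix $A'=A-\varepsilon E_{PQ}$ has fewer positive entries. We check that it satisfies statement 2. Only the submatrices meeting $P\times Q$ change.
\begin{itemize}
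\item If both columns are in $Q$, the submatrix has a zero row or is shifted by a constant.
\item If exactly one column is in $Q$ and both rows are in $P$, then that column strictly dominates the other in $A$. So the submatrix is assortative with that column first, and by \eqref{eq:gap} it stays assortative.
\item If exactly one column is in $Q$ and exactly one row is in $P$, the submatrix has a zero row or a zero diagonal, because every column support lies inside or outside $P$. Such a matrix is assortative or evenly separated.
\end{itemize}

Next take a coalition $S$ and $x=(u,v)\in\mathbf C(S,w_A)$. We split $x=x'+y$ into covers of the restrictions of $A'$ and $\varepsilon E_{PQ}$ to $S$. If $S$ misses $P$ or $Q$, take $y=0$. Otherwise let
\[
\beta=\min\Big\{\varepsilon,\ \min_{j\in S\cap Q}v_j\Big\},
\]
and let $y$ equal $\varepsilon-\beta$ on $S\cap P$, $\beta$ on $S\cap Q$, and $0$ elsewhere. Put $x'=(u',v')=x-y$. Clearly $v'\ge0$. If $\beta=\varepsilon$, then $u'=u$. If $\beta<\varepsilon$, some $j\in S\cap Q$ has $v_j=\beta$. Each $i\in S\cap P$ then has $u'_i\ge a_{ij}-\varepsilon$, which is nonnegative and, by \eqref{eq:gap}, at least $a_{ik}$ for all $k\notin Q$. In both cases $x'\ge0$ and the columns outside $Q$ remain covered. On $P\times Q$ both sides of each cover inequality drop by $\varepsilon$, and the other entries of the columns in $Q$ are zero. So $x'$ is a cover, and
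\[
w_A(S)=x'(S)+y(S)\ge w_{A'}(S)+\varepsilon g_{PQ}(S)\ge w_A(S).
\]
The last inequality follows by evaluating an optimal matching of $A$ in $A'$ and in $E_{PQ}$. Thus $w_A=w_{A'}+\varepsilon g_{PQ}$, and $x'$ and $y$ lie in the respective cores. Conversely, a sum of core allocations always lies in the core of the sum. Induction now gives statement 3 and \eqref{eq:minkowski}.

A sum of points and segments is centrally symmetric about the sum of their midpoints. This proves statement 1 and, with Lemma~\ref{lem:graph}.3, the payoff formula.

\medskip
$3\Rightarrow2$. Evaluating on row--column pairs gives $A=\sum\lambda_{PQ}E_{PQ}$. By a rectangle we now mean a set $P\times Q$ with $\lambda_{PQ}>0$. In each coalition, a matching that is optimal for $A$ must be optimal for every rectangle, since otherwise its value would fall short of $\sum\lambda_{PQ}g_{PQ}$. For coalitions of three players this says:
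\begin{itemize}
\item[$(*)$] a rectangle containing a cell contains every cell of the same row or column whose entry is at least as large.
\end{itemize}
Suppose that some submatrix can be arranged as in \eqref{eq:arranged}, and name its cells $a,b,c,d$. A rectangle containing $a$ and $d$ contains all four cells.

Since $b>c$, some rectangle contains $b$ but not $c$. It misses $a$ or $d$, so $(*)$ gives $b>\min\{a,d\}=d$. Since $d>c$, some rectangle contains $d$ but not $c$. It contains $b$ by $(*)$ and misses $a$, so $b>a$. By $(*)$ again, every rectangle containing $a$ or $d$ contains $b$, and those containing both also contain $c$. Summing over the rectangles gives $a+d\le b+c$, contrary to \eqref{eq:arranged}.

\medskip
For uniqueness we show that the glove games are linearly independent. The dividend $\sum_{S\subseteq T}(-1)^{|T\setminus S|}g_{PQ}(S)$ is zero unless $T\subseteq P\cup Q$. To evaluate it at $T=P\cup Q$, write $g_{PQ}(S)$ as the number of $k\ge1$ with $|S\cap P|\ge k$ and $|S\cap Q|\ge k$. The result is
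\[
(-1)^{|P|+|Q|}\sum_{k\ge1}\binom{|P|-1}{k-1}\binom{|Q|-1}{k-1}\ne0.
\]
So a nontrivial linear combination has a nonzero dividend at any inclusion-maximal set $P\cup Q$ that occurs in it.
\end{proof}

The games with a PMAS can now be located within this class.

\begin{corollary}
The game $w_A$ has a PMAS if and only if all its subgames have centrally symmetric cores and $A$ has no positive $2\times2$ submatrix. Equivalently, $w_A$ is a nonnegative combination of glove games $g_{PQ}$ with $|P|=1$ or $|Q|=1$.
\end{corollary}

\begin{proof}
Suppose there is a PMAS. Then no $2\times2$ submatrix is positive \citep{Sprumont90}, and every submatrix $\mat abc0$ with $a,b,c>0$ has $a\ge b+c$ \citep{Solymosi22}. A $2\times2$ matrix with at least two zeros is assortative or evenly separated. So all cores are centrally symmetric by Theorem~\ref{thm:glove}.

If all cores are centrally symmetric and no $2\times2$ submatrix is positive, the decomposition in Theorem~\ref{thm:glove} uses only rectangles with a side of size one. Finally, each such glove game has a PMAS that gives everything to one veto player \citep{Sprumont90}, and these schemes can be scaled and added.
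\end{proof}

All $2\times2$ submatrices of an assortative market are assortative, so Theorem~\ref{thm:glove} covers those markets too. It also covers markets made of several local ones joined by a common base surplus.

\begin{example}
The matrix
\[
\begin{bmatrix}5&3&1\\2&1&1\\1&1&4\end{bmatrix}
\]
satisfies statement 2. Its game has no PMAS, and the submatrix $\mat5114$ shows that the market is not assortative. The construction in the proof gives
\[
w_A=g_{123,123}+g_{12,1}+2g_{1,12}+g_{1,1}+3g_{3,3},
\]
so $\eta=\tau=(3,\frac12,2;\ 2,\frac12,2)$. In contrast, the totally coincident games of Example~\ref{ex:perish} violate statement 2. They are not nonnegative combinations of glove games, and a large enough subsidy makes the two solutions differ in a subgame.
\end{example}

\section{Conclusion}\label{sec:concl}

The coincidence found by \cite{Solymosi22} holds on three strictly increasing classes of assignment games: the games with a PMAS, the nonnegative combinations of glove games, and the games whose matrices satisfy (P1) and (P2). The second class is characterized by the central symmetry of all subgame cores. The third is the largest class of assignment games that is closed under taking subgames and on which the nucleolus equals the tau-value. Membership in the first two classes is decided by the subgames with at most four players, while the third needs five.

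The requirement on all subgames is what makes a description by submatrices possible. Any nonnegative matrix is a submatrix of a symmetric one whose diagonal entries are all equal to its largest entry. In the latter game the equal split satisfies $f_{ij}=f_{ji}\ge0$, so by Lemma~\ref{lem:graph} it is both the nucleolus and the tau-value. Coincidence for the grand coalition alone therefore excludes no submarket.

\end{document}
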